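# Rank and Shrinkage Determine the Minimax Regret of Two-Sided Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided bandit searches for the best pair in a catalog whose mean rewards form a $d\times d$ matrix of low rank. Bayati, Cao and Chen bounded its regret in terms of a *shrinkage rate* $\zeta$, which measures how quickly the set of near-optimal pairs thins out. We ask how far those bounds can be improved. For incoherent matrices of any fixed rank $r\ge2$, with no restriction on the condition number, we determine the minimax regret up to logarithmic factors for every $\zeta$ and every horizon $T$. Between $T=d$ and an explicit threshold, it equals $d^{1/(1+\alpha)}T^{\alpha/(1+\alpha)}$, where $\alpha$ is $(r+6-2\zeta)/4$ clipped to $[1,2]$. The known rate $d^{1/3}T^{2/3}$ is therefore optimal in this class exactly when $r\ge2\zeta+2$. The rate falls to $\sqrt{dT}$ exactly when $r\le2\zeta-2$, and every exponent between $1/2$ and $2/3$ occurs. One algorithm attains all of these rates without knowing $\zeta$.

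## 1. Introduction

Many online experiments choose two things at once. With $d$ options on each side there are $d^2$ arms, often more than the experiment can try. If the mean rewards form a low-rank matrix, an observation of one arm is informative about many others, and the initial period of blind exploration can be shortened.

Bayati, Cao and Chen (2022), henceforth BCC, quantified this gain. They first filter the arms with a low-rank estimator and then run UCB on the survivors. Suppose at most $d^2h^\zeta$ arms lie within $h$ of the best. For incoherent, well-conditioned matrices, their Theorem 3 gives regret

$$
\tilde O\big(d^{1/3}T^{2/3}\big)\ \text{ if } T\lesssim T_{\rm B},\qquad 
\tilde O\big(dT^{2/(\zeta+4)}\big)\ \text{ if } T\gtrsim T_{\rm B},\qquad 
T_{\rm B}=d^{\frac{\zeta+4}{\zeta+1}}. \tag{1.1}
$$

They prove no matching lower bound. In (1.1), shrinkage gives no benefit before time $T_{\rm B}$, and the rank affects only constants. The following example suggests why both quantities should matter more.

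**Example 1.** A retailer tests pairs of a photo and a promotion. A few strong traits explain most of the variation in sales. One further trait has a small effect, but it decides which of the leading pairs is best. The retailer can test all leading pairs, or it can detect the weak trait by showing each photo with promotions that are known to sell badly. The cheaper option depends on how many leading pairs there are and how many distinct photos they involve. Shrinkage limits the first number. We show that shrinkage and rank together limit the second.

### 1.1. Our Contributions

**Lower bound.** We construct matrices whose near-optimal arms form many small blocks, indexed by points on a sphere. A weak factor hides the best arm in one block. This gives a lower bound whose exponent in $T$ depends on both $r$ and $\zeta$ (Proposition 1).

**Algorithm.** We give an elimination algorithm whose regret is controlled by the number of near-optimal arms of the instance at hand (Theorem 2). It needs no filtering resolution, shrinkage rate or condition number as input.

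**Sharp rates.** The two bounds match (Theorem 1). When $r\le2\zeta-2$, they also match on well-conditioned matrices. This case includes BCC's running example $r=\zeta=3$, where the minimax regret is $\min\{T,\sqrt{dT},d^{4/3}\}$ up to logarithms.

### 1.2. Related Literature

Katariya et al. (2017) study rank-one matrices, and Kveton et al. (2017) treat higher ranks under additional structure. For incoherent, well-conditioned matrices, Stojanovic et al. (2023) obtain gap-dependent bounds. Jedra et al. (2024) obtain regret $\tilde O(d^{3/4}\sqrt T)$ under similar assumptions in a variant where the row is a random context. Lee et al. (2023) cluster the contexts in that variant and get an upper bound with a rank-dependent exponent. Xu et al. (2022) give a Bayesian $T^{2/3}$ bound when each entry may be chosen only once. None of these works gives minimax rates under a shrinkage assumption.

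The lower bounds of Lu et al. (2021) and Jang et al. (2024) for low-rank bandits use other arm sets. The latter builds on Hao et al. (2020), who derived a $T^{2/3}$ bound for sparse linear bandits from arms that are informative but costly. We use that idea as well. What is new in our construction is the arrangement of the near-optimal arms, which produces the dependence on the rank.

Our algorithm borrows phased elimination (Even-Dar et al. 2006), reconstruction from a few rows and columns (Goreinov et al. 1997), and barycentric spanners (Awerbuch and Kleinberg 2008). Its analysis adapts the argument of Dudley (1974) and Bronshtein and Ivanov (1975) for approximating convex bodies, and the parametrization of monotone sets of Minty (1962).

### 1.3. Organization of the Paper

Section 2 sets up the problem. Section 3 states the minimax rates and describes the hard instances. Section 4 presents the algorithm, and Section 5 concludes. All proofs are in the appendices.

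## 2. Model and Problem

A *line* is a row or a column of a matrix. A *rectangle* is the product of a set of rows and a set of columns. Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

### 2.1. The Reward Matrix

Arm $(j,k)\in[d]\times[d]$ has mean reward $B_{jk}$ and *gap* $\Delta_{jk}=\max_{j',k'}B_{j'k'}-B_{jk}$. Following BCC, the *near-optimal function* is
$$g(h)=\#\{(j,k):\Delta_{jk}\le h\}.$$

**Assumption 1 (Low rank and incoherence).** The entries of $B$ lie in $[-1,1]$, and its rank is at most $r$. In the compact singular value decomposition $B=UDV^\top$, every row of $U$ and $V$ has squared norm at most $\mu r/d$, where $\mu\ge1$.

**Assumption 2 (Shrinkage).** For all $h>0$, $\ g(h)\le\max\{1,Ad^2h^\zeta\}$.

This is the inequality used in BCC's Theorem 3, with two adjustments. We allow a constant $A$, and we take the maximum with $1$ because $g(h)\ge1$. Unlike BCC, we do not bound the condition number.

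### 2.2. Policies and Regret

In round $t\le T$, a policy pulls an arm $(j_t,k_t)$ and observes $B_{j_tk_t}+\varepsilon_t$. The noises are independent and satisfy $\mathbb E e^{\lambda\varepsilon_t}\le e^{\lambda^2/2}$ for all $\lambda$. The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta_{j_tk_t}$. Let $\mathcal R^*(d,T)$ be the smallest worst-case regret over such noise and over matrices satisfying Assumptions 1 and 2.

Constants $c,C>0$ depend only on $r,\mu,\zeta,A$ and may change from line to line. The notation $\tilde O$ also hides a power of $\log(2T)$ whose exponent depends on $r$.

## 3. Minimax Regret

Define
$$
\alpha=\min\Big\{2,\ \max\Big\{1,\ \frac{r+6-2\zeta}{4}\Big\}\Big\},\qquad
\Phi(d,T)=\max_{d^{-2/\zeta}\le h\le1}\ \min\big\{hT,\ dh^{-\alpha},\ d^2h^{\zeta-1}\big\}.
$$
When $\zeta=0$, the range of $h$ is $(0,1]$ and $d^{2/\zeta}$ is read as $\infty$.

**Theorem 1 (Minimax Regret).** *Fix $r\ge2$, $\zeta\ge0$, $\mu\ge32$ and $A\ge A_0(r,\zeta)$, a sufficiently large constant. For all $d\ge\max\{16,2r\}$ and $T\ge1$,*
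$$c\,\Phi(d,T)\le\mathcal R^*(d,T)\le\tilde O\big(\Phi(d,T)\big).$$
*If $r\le2\zeta-2$, the lower bound already holds for matrices of rank exactly $r$ and condition number at most $32r$.*

### 3.1. Rates under Different Horizons

**Corollary 1.** *Let $T_0=d^{(2\alpha+\zeta)/(\alpha+\zeta-1)}$. Up to logarithmic factors,*
$$
\mathcal R^*(d,T)\asymp
\begin{cases}
T, & T\le d,\\[2pt]
d^{\frac1{1+\alpha}}\,T^{\frac{\alpha}{1+\alpha}}, & d\le T\le T_0,\\[2pt]
d^{\,1+\frac{\alpha}{\alpha+\zeta-1}}, & T\ge T_0,\ \zeta\ge1,\\[2pt]
\min\big\{d^{\frac2{2-\zeta}}T^{\frac{1-\zeta}{2-\zeta}},\ d^{\frac2\zeta}\big\}, & T\ge T_0,\ \zeta<1.
\end{cases}
$$

The corollary shows how far (1.1) can be improved.

1. If $r\ge2\zeta+2$, then $\alpha=2$ and $T_0=T_{\rm B}$. The first bound in (1.1) holds without conditioning and is optimal in our class throughout $d\le T\le T_{\rm B}$. For $\zeta=0$, the threshold is $d^4$, which is BCC's boundary between short and long horizons.
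2. If $r<2\zeta+2$, the first bound can be improved by a power of $T/d$.
3. If $\zeta>0$, the second bound can be improved by a power of $T/T_{\rm B}$. For $\zeta\ge1$, the regret grows only polylogarithmically after time $T_0$.

The improvements in items 2 and 3 apply in particular to BCC's well-conditioned matrices.

**Example 2.** For $\zeta=2$, the threshold is $T_0=d^2$ at every rank. On $d\le T\le d^2$, the rates are as follows.

| Rank | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Minimax regret | $d^{1/2}T^{1/2}$ | $d^{4/9}T^{5/9}$ | $d^{2/5}T^{3/5}$ | $d^{4/11}T^{7/11}$ | $d^{1/3}T^{2/3}$ |

### 3.2. The Hard Instances

**Proposition 1 (Lower Bounds).** *Take the parameters of Theorem 1, standard Gaussian noise, and any $h$ in the range defining $\Phi$. For every policy:*

*(a) some matrix in the class, of rank $r$ and condition number at most $32r$, has*
$$\mathrm{Reg}_T\ge c\min\{hT,\ d^2h^{\zeta-1},\ d/h\};$$

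*(b) some matrix in the class has*
$$\mathrm{Reg}_T\ge c\min\{hT,\ d^2h^{\zeta-1},\ d/h^2,\ dh^{-(r+6-2\zeta)/4}\}.$$

Part (a) hides a good row in one good column. Part (b) uses $K$ blocks of size $s\times s$ and raises one of their entries by order $h$ through a weak factor. Searching the blocks costs regret of order $Ks^2/h$. Testing their rows against informative but poor columns costs order $Ks/h^2$.

Shrinkage limits $Ks^2$, so the hardest instances spread their near-optimal arms over many blocks. The $r-1$ strong factors have room for about $h^{-(r-2)/2}$ blocks, and this limit brings the rank into the exponent. Appendix A gives the proof.

## 4. The Pivot Elimination Algorithm

The algorithm learns a small set of lines, called *pivots*, accurately. The entries that another line shares with the pivots then form a low-dimensional linear problem, which can be solved using near-optimal arms alone. The main task is to keep the number of pivots small.

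### 4.1. Description of the Algorithm

The inputs are $d,T,r,\mu$.

**Profiles.** Let $m=\lceil8\mu r\log(4rT)\rceil$. At the start, draw lists $\mathcal I$ of $m$ rows and $\mathcal J$ of $m$ columns, independently and uniformly. Define the row *profiles*, column *profiles* and *core* by
$$x_j=m^{-1/2}(B_{jk})_{k\in\mathcal J},\qquad y_k=m^{-1/2}(B_{jk})_{j\in\mathcal I},\qquad H=m^{-1}B_{\mathcal I\mathcal J}.$$
To *measure* an entry to accuracy $\delta$ is to average $\lceil2\log(2T^2)/\delta^2\rceil$ fresh pulls of it. To measure a profile or the core is to measure each underlying entry.

**Representation test.** Suppose we have $\delta>0$, $\hat\sigma>0$ and estimates $\hat H,\hat x_j,\hat y_k$. A vector $\lambda$ *links* rows $j,j'$, and a vector $\nu$ *links* columns $k,k'$, if respectively
$$
\|\lambda\|\le\sqrt{\delta/\hat\sigma},\quad \|\hat x_j-\hat x_{j'}-\hat H^\top\lambda\|\le3\sqrt{\delta\hat\sigma};
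$$
$$
\|\nu\|\le\sqrt{\delta/\hat\sigma},\quad \|\hat y_k-\hat y_{k'}-\hat H\nu\|\le3\sqrt{\delta\hat\sigma}.
$$
Arm $(j',k')$ *represents* $(j,k)$ if both links exist and the links of least norm satisfy $|\lambda^\top\hat H\nu|\le86\delta$. Every arm represents itself.

**Spanners.** Every finite set in $\mathbb R^m$ has a subset of at most $m$ vectors that expresses each of its members with coefficients in $[-2,2]$ (Awerbuch and Kleinberg 2008). We call such a subset a *spanner*.

**Algorithm 1 (Pivot Elimination).** Start with $h=2$ and targeted set $\mathcal C=[d]\times[d]$. Whenever $|\mathcal C|=1$, play that arm until the end. Otherwise set $\delta=h/(1600m\sqrt{\mu r})$ and run the following phase.

1. Measure the core to accuracy $\delta$. Let $\hat\sigma$ be the $r$-th singular value of $\hat H$. Set $q=1$ if $\hat\sigma<2\delta$, and $q=\lceil\hat\sigma/\delta\rceil$ otherwise.
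2. Go through the columns. Assign column $k$, if possible, to a row $j$ with $(j,k)\in\mathcal C$ that has received fewer than $q$ columns. Repeat with rows and columns exchanged. Call a line *listed* if it was assigned to another line. Lines that received $q$ lines become pivots. If $q=1$, the listed lines also become pivots. Let $\mathcal C'$ be the set of arms in $\mathcal C$ that lie on no pivot.
3. If $q\ge2$, measure the profiles of the listed lines to accuracy $\sqrt{\delta\hat\sigma}$. Go through $\mathcal C'$, and make an arm an *anchor* if no earlier anchor represents it. Give each arm of $\mathcal C'$ an anchor that represents it. The lines of the anchors become pivots.
4. Measure the profiles of all pivots to accuracy $\delta$.
5. The *needed* entries are the arms of $\mathcal C\setminus\mathcal C'$, together with $(j,k')$, $(j',k)$ and $(j',k')$ for each $(j,k)\in\mathcal C'$ with anchor $(j',k')$.
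   - For each row, take its needed entries in pivot columns and compute a spanner of those columns' estimated profiles. Measure the row's entries in the spanner columns to accuracy $\delta$. Estimate the others using the spanner coefficients.
   - Treat the remaining needed entries, which lie in pivot rows, symmetrically.
   - For $(j,k)\in\mathcal C'$, estimate $B_{jk}$ by $\hat B_{jk'}+\hat B_{j'k}-\hat B_{j'k'}$.
6. Keep the arms of $\mathcal C$ whose estimates are within $h/4$ of the largest, and halve $h$.

**Budget rule.** Pulls in Steps 1, 3 and 4 are *reference pulls*. Suppose one of these steps would raise their number in the current phase above $\beta=\min\{hT,|\mathcal C|/h\}$. Then the algorithm instead measures every arm of $\mathcal C$ to accuracy $\delta$ and goes to Step 6.

Step 3 is well defined. If $(j,k)\in\mathcal C$ and row $j$ received fewer than $q$ columns, then $k$ was assigned, and the same holds with the roles exchanged. So both lines of an arm in $\mathcal C'$ are listed, and $\mathcal C'$ is empty when $q=1$.

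### 4.2. Regret Analysis

**Theorem 2 (Instance-dependent Bound).** *Under Assumption 1 with $r\ge2$, Algorithm 1 satisfies*
$$
\mathrm{Reg}_T\le\tilde O\left(1+\max_{\substack{0<h\le2\\ g(h)\ge2}}\ \min\Big\{hT,\ \frac{g(h)}h,\ \frac d{h^2},\ \frac dh+\frac{\sqrt{g(5h)}}{h^{(r+6)/4}}\Big\}\right).
$$

The last term comes from the following geometric fact. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $B/d$.

**Lemma 1 (Rectangle Cover).** *Under Assumption 1 with $r\ge2$, for $0<h\le2$, the arms with gap at most $h$ can be covered by at most*
$$C\,h^{-(r-2)/2}\sqrt{1+\sigma_r/h}\ \log^2(4/h)$$
*rectangles, in each of which every gap is at most $5h$.*

Many near-optimal arms on distinct lines must therefore share rectangles, which forces $g(5h)$ to be large. A large $\sigma_r$ permits more rectangles, but it also makes the coarse measurements in Step 3 cheaper. The second effect outweighs the first, so the bound does not depend on $\sigma_r$. Lemma 1 is proved in Appendix B, Theorem 2 in Appendix C, and Theorem 1 in Appendix D.

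## 5. Conclusion

For incoherent reward matrices, the minimax horizon exponent before the threshold $T_0$ depends on the rank and the shrinkage rate only through $r-2\zeta$. Slow shrinkage makes $d^{1/3}T^{2/3}$ unavoidable. Fast shrinkage gives $\sqrt{dT}$ even for ill-conditioned matrices.

**Future Directions.** The instances in Proposition 1(b) have condition number of order $1/h$. We do not determine the rate when the condition number is bounded and $r>2\zeta-2$. We also leave open the effect of adding BCC's assumption on the subsampling cost.

## References

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

Bayati M, Cao J, Chen W (2022) Speed up the cold-start learning in two-sided bandits with many arms. arXiv:2210.00340.

Bronshtein EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.

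Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

Goreinov SA, Tyrtyshnikov EE, Zamarashkin NL (1997) A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261.

Hao B, Lattimore T, Wang M (2020) High-dimensional sparse linear bandits. *NeurIPS*.

Jang K, Zhang C, Jun KS (2024) Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. arXiv:2402.11156.

Jedra Y, Réveillard W, Stojanovic S, Proutiere A (2024) Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739.

Katariya S, Kveton B, Szepesvári C, Vernade C, Wen Z (2017) Stochastic rank-1 bandits. *AISTATS*.

Kveton B, et al. (2017) Stochastic low-rank bandits. arXiv:1712.04644.

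Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Lee CW, et al. (2023) Context-lumpable stochastic bandits. *NeurIPS*.

Lu Y, Meisami A, Tewari A (2021) Low-rank generalized linear bandit problems. *AISTATS*.

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Stojanovic S, Jedra Y, Proutiere A (2023) Spectral entry-wise matrix estimation for low-rank reinforcement learning. *NeurIPS*.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Xu Z, Shim E, Tewari A, Zimmerman P (2022) Adaptive sampling for discovery. arXiv:2205.14829.

## Appendix A. Proof of Proposition 1

Put $\eta=h/8$ and $G=d^2h^\zeta\in[1,d^2]$. Constants in this appendix depend only on $r$ and $\zeta$, and they determine $A_0$.

We use the divergence decomposition (Lattimore and Szepesvári 2020, Lemma 15.1). For a fixed policy and unit Gaussian noise, the laws of the first $T_1$ rounds under $B^0$ and $B^\theta$ satisfy
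$$\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)=\tfrac12\,\mathbb E_0\sum_{t\le T_1}(B^0-B^\theta)_{j_tk_t}^2. \tag{A.1}$$
The matrix $B^0$ is only a reference and need not belong to the class.

Both families have the form $X\Lambda Y^\top$, where $X,Y\in\mathbb R^{d\times r}$ and $\Lambda$ is positive diagonal. Each of $X$ and $Y$ has at most $d/2$ *main* rows, of squared norm at most $2$. Its other rows are *fillers*. They are split as evenly as possible into $r$ groups, and those in group $l$ equal $e_l/2$. Hence
$$\frac d{16r}I\preceq X^\top X,\ Y^\top Y\preceq2dI. \tag{A.2}$$
So the matrix has rank $r$. The squared row norms of its left singular matrix are $X_j(X^\top X)^{-1}X_j^\top\le32r/d$, and likewise on the right.

In both families, all entries lie in $[-1,1]$ and the unique best arm has mean $1/2+\eta$. All other gaps are at least $\eta$, and arms on a filler line have gap at least $1/4$. Thus $g(t)=1$ for $t<\eta$, and $g(t)\le4^\zeta d^2t^\zeta$ for $t\ge1/4$. It remains to check Assumption 2 for $\eta\le t<1/4$.

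### A.1. Part (a)

Let $\Lambda=I/2$ and $n=\max\{4,\lfloor\min\{d/2,G\}\rfloor\}$. Give $Y$ one main row and $X$ $n$ main rows, all equal to $e_1$. This defines $B^0$. Obtain $B^\theta$ by multiplying main row $\theta$ of $X$ by $1+2\eta$.

By (A.2), the condition number is at most $32r$. For $\eta\le t<1/4$, we have $g(t)\le n\le4G\le Cd^2t^\zeta$.

Let $T_1=\min\{T,\lfloor n/h^2\rfloor\}$. Let $E_\theta$ be the event that the best arm of $B^\theta$ is pulled more than $T_1/2$ times in the first $T_1$ rounds. These events are disjoint.

The matrix $B^\theta-B^0$ is supported on row $\theta$, with entries at most $\eta$. So (A.1) averages over $\theta$ to at most $\eta^2T_1/(2n)\le1/128$. By Pinsker's and Jensen's inequalities, some $\theta$ has $\mathbb P_\theta(E_\theta)\le1/4+1/16$. Under that $\theta$, the regret is at least $c\eta T_1\ge c\min\{hT,G/h,d/h\}$. ∎

### A.2. Part (b)

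**Parameters.** Let $K_0=h^{-(r-2)/2}$ and $M=\min\{G,\ d/h,\ \sqrt{K_0G}/h\}\ge1$. The claim is that $\mathrm{Reg}_T\ge c\min\{hT,M/h\}$. Set
$$\bar K=\max\{1,\min\{K_0,Mh^2\}\},\qquad \bar s=\max\{\sqrt{M/\bar K},\ Mh/\bar K\}\ge1.$$
Then $\bar K\bar s^2=\max\{M,M^2h^2/\bar K\}$. The second term exceeds the first only when $\bar K=K_0$, so $M\le\bar K\bar s^2\le G$. Also $Mh\le\bar K\bar s\le\max\{\sqrt M,Mh\}\le d$.

Take $K=\lceil\bar K/8\rceil$ and $s=\lceil\bar s/8\rceil+1\ge2$. Since $d\ge16$,
$$K\le K_0,\qquad Ks\le d/2,\qquad cM\le Ks^2\le9G,\qquad Ks\ge cMh. \tag{A.3}$$

**Construction.** If $r=2$, then $K=1$, and we put $z_1=1$. Otherwise let $n=\lceil K^{1/(r-2)}\rceil$, choose distinct points $w_1,\dots,w_K$ in the grid $(n\sqrt r)^{-1}[n]^{r-2}$, and put $z_i=(\sqrt{1-\|w_i\|^2},w_i)$. The $z_i$ are unit vectors in $\mathbb R^{r-1}$, and $1-z_i\cdot z_{i'}\ge\|w_i-w_{i'}\|^2/2$. Counting grid points gives, for every $i$,
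$$\#\{i':1-z_i\cdot z_{i'}\le2t\}\le C\big(1+Kt^{(r-2)/2}\big). \tag{A.4}$$
This bound is trivial when $r=2$.

Let $\Lambda=\mathrm{diag}(1/2,\dots,1/2,\eta)$. For each $i$, give both $X$ and $Y$ $s$ main rows equal to $(z_i,0)$. This defines $B^0$. A *candidate* is an arm $\theta=(j,k)$ whose row and column have the same index $i$, so there are $Ks^2$ candidates. Obtain $B^\theta$ by changing the last coordinates of $X_j$ and $Y_k$ to $1$.

**Shrinkage.** Let $\eta\le t<1/4$. By (A.4),
$$g(t)\le CKs^2+CK^2s^2t^{(r-2)/2}.$$
The first term is at most $CG\le Cd^2t^\zeta$. If $\zeta\le(r-2)/2$, the second is at most $Cd^2t^\zeta$ because $Ks\le d$. Otherwise, (A.3) bounds it by $CG(t/h)^{(r-2)/2}$, which is at most $Cd^2t^\zeta$ because $t\ge h/8$.

**Information.** A *probe* is a pull on a filler line of group $r$. Let $T_1=\min\{T,\lfloor Ks^2/h^2\rfloor\}$ and $n_1=\lceil Ks/h^2\rceil$. Let $E_\theta$ be the event that the first $T_1$ rounds contain fewer than $n_1$ probes and more than $T_1/2$ pulls of $\theta$. These events are disjoint.

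Modify the policy so that, after its $n_1$-th probe, it repeats an arm whose two lines are fillers of group $1$. This does not change the probability of any $E_\theta$.

The entries of $B^\theta-B^0$ are at most $\eta$. They vanish except at $\theta$ and at probes in the row or column of $\theta$. Each probe shares a line with at most $s$ candidates. Therefore (A.1) averages over the candidates to at most
$$\frac{\eta^2}2\Big(\frac{T_1}{Ks^2}+\frac{n_1}{Ks}\Big)\le\frac3{128}.$$
Since $Ks^2\ge4$, Pinsker's and Jensen's inequalities give a candidate with $\mathbb P_\theta(E_\theta)\le1/4+1/8$.

Outside $E_\theta$, the original policy either makes $n_1$ probes or misses $\theta$ at least $T_1/2$ times. Hence, by (A.3),
$$\mathrm{Reg}_T\ge\tfrac58\min\{n_1/4,\ \eta T_1/2\}\ge c\min\{hT,M/h\}.\qquad∎$$

## Appendix B. Proof of Lemma 1

The following lemma adapts the argument of Dudley and of Bronshtein and Ivanov.

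**Lemma 2.** *Let $\xi_j$ be finitely many points in $\mathbb R^p$, $p\ge1$, and let $\ell_k$ be finitely many affine functions with $0\le\ell_k(\xi_j)\le\rho$. For $0<h\le\rho$, the pairs $(j,k)$ with $\ell_k(\xi_j)\le h$ can be covered by $C_p(\rho/h)^{(p-1)/2}\log(2\rho/h)$ rectangles on which $\ell_k(\xi_j)\le5h$.*

*Proof.* Rescale so that $\rho=1$. If all points coincide, one rectangle suffices. Otherwise restrict to their affine hull, which can only lower $p$.

Choose a simplex of maximal volume with vertices among the points, and take affine coordinates in which its vertices are $0,e_1,\dots,e_p$. By maximality, $\|\xi_j\|_\infty\le1$ for all $j$. Write $\ell_k(\xi)=c_k-v_k\cdot\xi$. Evaluating at the vertices shows that $\|v_k\|_\infty\le1$.

Consider the indices $k$ with $\|v_k\|_1\le h$ for which $\ell_k(\xi_j)\le h$ for some $j$. They satisfy $\ell_k\le3h$ at every point, so one rectangle covers them.

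For each remaining pair $(j,k)$ with $\ell_k(\xi_j)\le h$, choose $t>0$ such that $w=\xi_j+tv_k$ has $\|w\|_\infty=2$. Then $1\le t\|v_k\|_\infty\le3$, so $1\le t\le3p/h$. Partition the surface of the cube $[-2,2]^p$ into $C_ph^{-(p-1)/2}$ cells of diameter at most $\sqrt h$. Group the pairs by the cell containing $w$ and by the dyadic interval $[\tau,2\tau)$ containing $t$, where $\tau\ge1$.

For two pairs $(j,k)$ and $(j',k')$ in the same group, the inequality $a\cdot b\le\|a+b\|^2/4$ gives
$$
\begin{aligned}
t\,\ell_k(\xi_{j'})+t'\ell_{k'}(\xi_j)
&=t\,\ell_k(\xi_j)+t'\ell_{k'}(\xi_{j'})+(\xi_j-\xi_{j'})\cdot(tv_k-t'v_{k'})\\
&\le4\tau h+\|w-w'\|^2/4\ \le\ 5\tau h.
\end{aligned}
$$
Both terms on the left are nonnegative, so $\ell_k(\xi_{j'})\le5h$. Each group therefore spans a valid rectangle. ∎

We now fix a factorization, which is also used in Appendix C. Assume $B\neq0$, since otherwise there is nothing to prove. Let $\Sigma=D/d$, and let $a_j,b_k$ be the rows of $\sqrt d\,U$ and $\sqrt d\,V$. Then
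$$B_{jk}=a_j^\top\Sigma b_k,\qquad \|a_j\|^2,\|b_k\|^2\le\mu r,\qquad \sigma_1\le\|B\|_F/d\le1.$$
Let $u_j=\Sigma^{1/2}a_j$ and $v_k=\Sigma^{1/2}b_k$, padded with zeros to lie in $\mathbb R^r$. Thus $B_{jk}=u_j\cdot v_k$.

*Proof of Lemma 1.* Let $B_{\max}$ be the largest entry and $\rho=\max\{h,\mu r\sigma_r\}\le C$. Let $u_j',v_k'$ consist of the first $r-1$ coordinates of $u_j,v_k$. Then $|B_{jk}-u_j'\cdot v_k'|\le\rho$. The functions $\ell_k(\xi)=B_{\max}+\rho-\xi\cdot v_k'$ therefore satisfy
$$\Delta_{jk}\le\ell_k(u_j')\le\Delta_{jk}+2\rho.$$
Apply Lemma 2 in dimension $r-1$, with range $2+3\rho$ and level $3\rho$. It covers the arms of gap at most $h$ by $C\rho^{-(r-2)/2}\log(4/h)$ rectangles in which all gaps are at most $15\rho$.

Inside each of these rectangles, apply Lemma 2 in dimension $r$ to the points $u_j$ and the functions $B_{\max}-\xi\cdot v_k$, with range $15\rho$ and level $h$. This gives $C(\rho/h)^{(r-1)/2}\log(4/h)$ rectangles with gaps at most $5h$. Multiplying the two counts proves the lemma. ∎

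## Appendix C. Proof of Theorem 2

### C.1. The Good Event

Let $P$ have rows $a_j^\top/\sqrt m$ for $j\in\mathcal I$, and let $Q$ have rows $b_k^\top/\sqrt m$ for $k\in\mathcal J$. We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite matrices, each of dimension at most $r$ and norm at most $R$, whose mean is $I$. It has an eigenvalue outside $[1/2,2]$ with probability at most $2re^{-1/(8R)}$.

Taking $R=\mu r/m$ shows that, with probability at least $1-1/T$,
$$\tfrac12I\preceq P^\top P,\ Q^\top Q\preceq2I. \tag{C.1}$$
Given the past, a measurement of an entry misses its stated accuracy with probability at most $T^{-2}$. There are at most $T$ such measurements.

Let $\mathcal E$ be the event that (C.1) holds and all completed measurements are accurate. Its complement contributes at most $4$ to the regret, so we work on $\mathcal E$ from now on. By our normalization, measured profiles and cores are then accurate in norm.

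We have $H=P\Sigma Q^\top$, so $\sigma_r/2\le\sigma_r(H)\le2\sigma_r$. Define $\lambda_j=P(P^\top P)^{-1}a_j$ and $\nu_k=Q(Q^\top Q)^{-1}b_k$. Then
$$x_j=H^\top\lambda_j,\qquad y_k=H\nu_k,\qquad B_{jk}=\lambda_j^\top H\nu_k,\qquad \|\lambda_j\|,\|\nu_k\|\le\sqrt{2\mu r}. \tag{C.2}$$

If $q=1$, then $\sigma_r\le6\delta$. If $q\ge2$, then $\hat\sigma/2\le\sigma_r(H)\le3\hat\sigma/2$, so $B$ has rank $r$ and $\hat\sigma/4\le\sigma_r\le3\hat\sigma$. In both cases,
$$1+\sigma_r/h\le Cq. \tag{C.3}$$

### C.2. Correctness of a Phase

For two arms $(j,k)$ and $(j',k')$, put
$$
\begin{aligned}
W&=B_{jk}-B_{jk'}-B_{j'k}+B_{j'k'}=(u_j-u_{j'})\cdot(v_k-v_{k'})\\
&=\Delta_{jk'}+\Delta_{j'k}-\Delta_{jk}-\Delta_{j'k'}.
\end{aligned}\tag{C.4}
$$
Call the arms *close* if $\|u_j-u_{j'}\|$ and $\|v_k-v_{k'}\|$ are both at most $\sqrt{\delta/8}$.

**Lemma 3.** *In Step 3, if one arm represents another, then $|W|\le171\delta$. Two close arms of $\mathcal C'$ represent each other.*

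*Proof.* Let $\lambda,\nu$ be any links, and set
$$e=H^\top(\lambda_j-\lambda_{j'}-\lambda),\qquad f=H(\nu_k-\nu_{k'}-\nu).$$
Note that $\delta\|\lambda\|\le\sqrt{\delta\hat\sigma}$, because $\delta\le\hat\sigma$. By (C.2), the link condition and the accuracy of the measurements, $\|e\|\le(3+2+1)\sqrt{\delta\hat\sigma}$. The same bound holds for $f$.

Expanding $W=(\lambda_j-\lambda_{j'})^\top H(\nu_k-\nu_{k'})$ and using $H=HH^+H$ gives
$$W=\lambda^\top H\nu+\lambda^\top f+e^\top\nu+e^\top H^+f.$$
Since $\|H^+\|\le2/\hat\sigma$, it follows that
$$|W-\lambda^\top\hat H\nu|\le\delta+6\delta+6\delta+72\delta=85\delta. \tag{C.5}$$
This proves the first claim.

If the arms are close, then
$$\|\lambda_j-\lambda_{j'}\|\le\sqrt{2/\sigma_r}\,\|u_j-u_{j'}\|\le\sqrt{\delta/\hat\sigma}.$$
The residual of $\lambda_j-\lambda_{j'}$ in the link condition is at most $(2+1)\sqrt{\delta\hat\sigma}$, so this vector is a link. The same argument applies to the columns. Finally $|W|\le\delta/8$, so (C.5) gives $|\lambda^\top\hat H\nu|\le86\delta$ for the links of least norm. ∎

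**Lemma 4.** *At the start of a phase with resolution $h$, the set $\mathcal C$ contains a best arm, and all its gaps are at most $h$. Every needed entry has gap at most $3h$.*

*Proof.* The first statement holds initially. Assume it for the current phase. By (C.4) and Lemma 3, an arm and its anchor satisfy $\Delta_{jk'}+\Delta_{j'k}\le2h+171\delta\le3h$. This proves the second statement.

In Step 5, suppose $\hat y_k=\sum_ic_i\hat y_{k_i}$, with at most $m$ terms and $|c_i|\le2$. By (C.2),
$$\Big|B_{jk}-\sum_ic_iB_{jk_i}\Big|=\Big|\lambda_j\cdot\Big(y_k-\sum_ic_iy_{k_i}\Big)\Big|\le\sqrt{2\mu r}\,(1+2m)\delta.$$
Measuring the entries $B_{jk_i}$ adds an error of at most $2m\delta$. So each needed entry is estimated within $7m\sqrt{\mu r}\,\delta$. Each arm of $\mathcal C$ is then estimated within
$$21m\sqrt{\mu r}\,\delta+171\delta\le h/8.$$
The same accuracy holds if the budget rule applies. Step 6 therefore keeps the best arm and removes every arm with gap above $h/2$. ∎

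### C.3. The Number of Reference Pulls

A completed phase uses at least $h^{-2}$ pulls. So there are $O(\log 2T)$ phases, and $\log(4/h)=O(\log2T)$ in each. Write $K_0=h^{-(r-2)/2}$ and $\bar g=g(5h)$.

**Lemma 5.** *The total number of reference pulls requested in a phase is at most*
$$N=\tilde O\Big(h^{-2}\min\big\{d,\ \sqrt{K_0\bar g}+K_0/h\big\}\Big).$$

*Proof.* The core costs $\tilde O(h^{-2})$ pulls. Each pivot costs $\tilde O(h^{-2})$, and each listed line costs $\tilde O(h^{-2}/q)$. There are only $2d$ lines, which gives the first bound. For the second, we count listed lines and anchors.

*Listed lines.* Suppose $n$ columns are assigned in Step 2. The assignments form $n$ arms of $\mathcal C$ in distinct columns, with at most $q$ in any row. By Lemma 1 and (C.3), they can be split into $K=\tilde O(K_0\sqrt q)$ groups, each inside a rectangle with gaps at most $5h$.

A group of $n_i$ arms occupies $n_i$ columns and at least $n_i/q$ rows. Different groups occupy disjoint sets of columns. Hence $\sum_in_i^2/q\le\bar g$, and Cauchy–Schwarz gives
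$$\frac nq\le\sqrt{\frac{K\bar g}q}=\tilde O\big(\sqrt{K_0\bar g}\big).$$
The same holds for assigned rows. At most $n/q$ rows receive $q$ columns, and symmetrically for columns. Thus the listed lines and the pivots from Step 2 together cost $\tilde O(h^{-2}\sqrt{K_0\bar g})$.

*Anchors.* Give arm $(j,k)$ the label $w=u_j+v_k$, which lies in a bounded subset of $\mathbb R^r$. Partition this set into $O(h^{-r/2})$ cells of diameter at most $\sqrt h$. For two arms of $\mathcal C$, (C.4) gives $W\ge-2h$. If their labels share a cell, then
$$\|u_j-u_{j'}\|^2+\|v_k-v_{k'}\|^2=\|w-w'\|^2-2W\le5h.$$
By Lemma 3, no two anchors are close. A volume bound in $\mathbb R^{2r}$ shows that each cell contains at most $(Ch/\delta)^r=\tilde O(1)$ anchors. So there are $\tilde O(h^{-r/2})=\tilde O(K_0/h)$ anchors, and each adds at most two pivots. ∎

### C.4. Summing the Regret

Consider one phase, possibly cut short by the horizon. Its regret has three parts.

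1. Reference pulls contribute at most $2\min\{\beta,N\}$.
2. Step 5 measures at most $\min\{2dm,3|\mathcal C|\}$ entries, each with gap at most $3h$. It also uses at most $T$ pulls. Its contribution is $\tilde O(\min\{\beta,d/h\})$.
3. If the budget rule applies, then $\beta<N$. The direct measurements contribute at most $\min\{hT,\tilde O(|\mathcal C|/h)\}=\tilde O(\beta)$.

The phase therefore costs $\tilde O(\min\{\beta,\ d/h+N\})$. Here $\beta\le\min\{hT,g(h)/h\}$, and $g(h)\ge|\mathcal C|\ge2$.

It remains to remove the term $K_0/h$ from $N$. If $\bar g\ge K_0/h^2$, then $K_0/h\le\sqrt{K_0\bar g}$. Otherwise, $\beta\le\bar g/h\le h^{-2}\sqrt{K_0\bar g}$. Since $h^{-2}\sqrt{K_0}=h^{-(r+6)/4}$, in both cases the phase costs
$$\tilde O\Big(\min\Big\{hT,\ \frac{g(h)}h,\ \frac d{h^2},\ \frac dh+\frac{\sqrt{g(5h)}}{h^{(r+6)/4}}\Big\}\Big).$$
Once $|\mathcal C|=1$, Lemma 4 shows that no further regret is incurred. Summing over the $O(\log2T)$ phases proves Theorem 2. ∎

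## Appendix D. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For each $h$, the larger of the two bounds in Proposition 1 is $c\min\{hT,d^2h^{\zeta-1},dh^{-\alpha}\}$. Maximizing over $h$ gives the lower bound. If $r\le2\zeta-2$, then $\alpha=1$ and part (a) suffices.

For the upper bound, suppose $g(h)\ge2$. Assumption 2 gives $g(h)\le g(5h)\le Cd^2h^\zeta$ and, when $\zeta>0$, $h\ge cd^{-2/\zeta}$. The minimum of the last two terms in Theorem 2 is then at most
$$C\min\big\{dh^{-2},\ dh^{-1}+dh^{-(r+6-2\zeta)/4}\big\}\le Cdh^{-\alpha}.$$
Moving $h$ into the range defining $\Phi$ changes each term by at most a constant factor. Since $\Phi\ge1$, the regret is $\tilde O(\Phi)$. ∎

*Proof of Corollary 1.* We have $\alpha+\zeta-1>0$, because $\alpha=2$ when $\zeta=0$. Let $h_0=d^{-1/(\alpha+\zeta-1)}$, which lies in the range defining $\Phi$. Then $dh^{-\alpha}\le d^2h^{\zeta-1}$ exactly when $h\ge h_0$, and $h_0T_0=dh_0^{-\alpha}$. The maximum in $\Phi$ is attained at

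- $h=1$ if $T\le d$;
- $h=(d/T)^{1/(1+\alpha)}$ if $d\le T\le T_0$;
- $h=h_0$ if $T\ge T_0$ and $\zeta\ge1$;
- $h=\max\{(d^2/T)^{1/(2-\zeta)},\ d^{-2/\zeta}\}$ if $T\ge T_0$ and $\zeta<1$.

Substituting these values gives the four rates. ∎
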